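# Add Noise and Let Them Plan: Equilibrium Welfare in Non-Convex Federated Learning with Forward-Looking Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A budget-balanced quadratic charge on gradient reports is known to lead federated learning to the optimal model when agents look one round ahead and welfare is strongly concave. We study the same charge when agents plan over the whole run and have bounded, $L$-Lipschitz, but otherwise arbitrary valuations on $\mathbb R^m$. The center takes small steps, adds Gaussian noise to each, and reveals only the models until training ends.

If the agents know one another's valuations, all pure Nash equilibria have nearly the same expected welfare, given by an explicit soft maximum. For suitable parameters, this welfare is at least the *global* maximum over a ball of radius $R$, minus $O(\varepsilon)$, after $\tilde O(m(LR/\varepsilon)^4)$ rounds. Truthful agents can need exponentially many rounds in $m$, and without noise there can be equilibria in which the model never moves.

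Mixed equilibria always exist, and the guarantee extends to all of them in two cases. The first is a polynomially large population with independent private valuations, whose priors the agents know. The second is any three or more agents with commonly known valuations, once a very large budget-balanced penalty on disagreement is added. These results concern incentives and do not give an efficient way to compute an equilibrium.

## 1 Introduction

In federated learning (FL), a center improves a shared model by averaging gradients that agents compute on private data. Agents with different data prefer different models, and the center cannot check a gradient. A hospital with atypical patients, for example, can pull the model toward its own needs by inflating its reports.

Doshi, Ghosh and Nath [1] counter this by charging each agent for the squared norm of its report and returning the money to the others. Suppose welfare is strongly concave and agents play the equilibrium of each round in isolation. They prove that training then becomes the proximal point method and converges to the optimal model. Their analysis leaves out deviations planned across rounds, and also the deep networks used in their experiments. Yet an agent usually cares about the final model, and it knows that today's report changes what the others report tomorrow. This leads to the question:

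> *"How good is the model that federated learning produces when agents plan over the whole run and their losses are not convex?"*

One might expect it to be poor, since dynamic games have many equilibria and gradient methods stop at local optima. We show that adding Gaussian noise addresses both difficulties, under the informational assumptions in Table 1.

| | Losses | Horizon | Deviations | Guarantee |
|---|---|---|---|---|
| Chakarov et al. [2] | strongly convex | whole run | scaling and noise, with extensions | approximate truthfulness |
| Chen and Wang [3] | convex | whole run | scaling and noise | bounded gain, convergence |
| Doshi et al. [1] | strongly convex average | one round | all | approximate truthfulness, optimum at the round equilibrium |
| Theorem 1, Corollary 1 | bounded, Lipschitz | whole run | all | near-global optimum at every pure equilibrium$^{*}$ |
| Theorem 2, Corollary 2 | bounded, Lipschitz | whole run | all | near-global optimum at every equilibrium$^{\dagger}$ |

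**Table 1.** *Budget-balanced payments for gradient reports.* $^{*}$Commonly known valuations. $^{\dagger}$Either many agents with independent private valuations, or at least three agents with commonly known valuations and a large disagreement penalty.

### 1.1 Our contributions

Throughout, valuations are bounded and Lipschitz, and agents observe only the models.

- **A formula for equilibrium welfare.** With small steps and commonly known valuations, the welfare of every pure equilibrium is close to an explicit soft maximum of the average valuation (Theorem 1). The error bound depends on neither the dimension nor the number of agents.

- **Global optimality without concavity.** In that setting, $\tilde O(m(LR/\varepsilon)^4)$ rounds suffice to come within $2\varepsilon$ of the best model in a ball of radius $R$ (Corollary 1). Pure equilibria exist for polynomially many agents, and for any $n\ge3$ with a polynomial penalty weight (Proposition 1).

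- **The roles of noise, foresight and interaction.** On one example, the noiseless mechanism has an equilibrium with zero welfare, and truthful agents need $e^{\Omega(m)}$ rounds. In the regime of Proposition 1(2), the example also shows that nearly linear dependence on $m$ is necessary for this mechanism when the noise level is at least inverse polynomial (Proposition 2).

- **Mixed equilibria and private valuations.** The formula extends to all mixed equilibria with independent private valuations, if the population or the disagreement penalty is large (Theorem 2). A polynomially large population nearly attains the optimum of the realized valuations, although the center does not know the priors (Corollary 2).

Complete proofs are in the appendix.

### 1.2 Related work

**Payments for gradients.** The charge we study appears in [2], with round-dependent weights. The calibration used here is from [1]. Chen and Wang [3] give a related rule that needs no server. Groves payments can make distributed algorithms faithful [4], but efficiency, dominant-strategy truthfulness and budget balance are in general incompatible [5, 6]. We keep exact budget balance and ask for good equilibrium outcomes instead of truthful reports.

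**Public goods and implementation.** Groves and Ledyard [7] obtain efficient equilibria in static convex economies by summing first-order conditions under a quadratic tax. We borrow this idea and their disagreement penalty. Gradient-like planning procedures go back to [8] and were studied with non-myopic agents in [9]. Feedback can worsen free-riding in dynamic contribution games [10], and a planner who knows the payoffs can restore efficiency [11]. Under complete information, specially designed mechanisms implement very general objectives without convexity [12, 13]. Our result differs in that the mechanism is noisy gradient averaging itself, and no equilibrium refinement is used.

**Noise in games and optimization.** Noise can prevent collusion [14] and select equilibria [15], including optimizers of the potential in potential mean field games [16]. Our soft maximum is the Cole–Hopf solution of a viscous Hamilton–Jacobi equation, known in deep learning as local entropy [17]. Truthful noisy gradient steps are Langevin dynamics, whose general non-convex guarantees take time exponential in the dimension [18]. Our proof follows the comparison-and-consistency scheme of Barles and Souganidis [19]. The new step is to show that equilibrium welfare in this discrete game obeys an approximate comparison principle, however the strategies depend on the history.

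## 2 Preliminaries

There are $n\ge2$ agents. Their data contributions are fixed, as in the training phase of [1]. Agent $i$ values the final model $w\in\mathbb R^m$ at $v_i(w)$, and *welfare* is $\bar v=\frac1n\sum_iv_i$.

**Assumption 1.** Every valuation takes values in $[0,1]$ and is $L$-Lipschitz.

The valuations are drawn independently from countably supported priors, which the agents know and the center does not. Each agent observes its own valuation. If all priors are point masses, the valuations are *commonly known*.

The mechanism has $T$ rounds, a step size $\eta>0$, a noise level $\sigma\in(0,1]$, a precision $\rho>0$, and penalty weights $\gamma_t\ge0$. The map $\lfloor\cdot\rceil$ rounds each coordinate to the nearest multiple of $\rho/\sqrt m$. The initial model $w^0$ lies on this grid.

**Algorithm 1 (noisy gradient charge).** For $t=0,\dots,T-1$:

1. The center broadcasts $w^t$, and each agent privately sends a report $d_i\in\mathbb R^m$.
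2. The center computes the mean report $\bar d$, draws a fresh $\xi^t\sim\mathcal N(0,I)$, and sets
$$w^{t+1}=\big\lfloor w^t+\eta\bar d+\sigma\sqrt\eta\,\xi^t\big\rceil.\tag{1}$$
3. The center records the following transfer to agent $i$, which is disclosed and paid after the last round:
$$p_i^t=-\frac{\eta}{2n}\|d_i\|^2+\frac{\eta}{2n(n-1)}\sum_{j\ne i}\|d_j\|^2+\frac{\gamma_t\eta}{2(n-2)}\Big(\frac1n\sum_j\|d_j-\bar d\|^2-\|d_i-\bar d\|^2\Big).\tag{2}$$

The first two terms of (2) are exactly the charge of [1]. The third is the optional Groves–Ledyard penalty. For $n=2$ we omit it and set $\gamma_t=0$. The transfers sum to zero for every profile of reports.

Agents are *forward-looking*: agent $i$ maximizes $\mathbb E[v_i(w^T)+\sum_tp_i^t]$. A *history* is a sequence $h^t=(w^0,\dots,w^t)$ of grid points, and a *plan* is a bounded map from histories to reports. A *strategy* assigns to each valuation a distribution over plans, all obeying some common bound. This bound is arbitrary, and it ensures that expected transfers are defined.

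**Definition 1 (Equilibrium).** A strategy profile is an *equilibrium* if, with probability one, each agent's plan maximizes its expected utility among all plans, given its valuation and the others' strategies. It is *pure* if no agent randomizes.

**Remark (Rounding).** The precision $\rho$ may be arbitrarily small. Rounding makes the set of histories countable, and the noise gives every history positive probability.

## 3 Examples of valuation functions

**Deep networks.** Let the center deploy the projection of $w^T$ onto a ball around $w^0$. Any locally Lipschitz loss, composed with this projection, is bounded and Lipschitz. After a common rescaling, the negative cross-entropy losses of a ReLU network on the agents' finite datasets therefore satisfy Assumption 1.

**An isolated peak.** Let $w^0=0$, let $e_1$ be a unit vector, and give every agent the valuation
$$v_i(w)=\max\{0,\;1-2\|w-e_1\|\}.\tag{3}$$
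The optimal welfare is $1$, attained at distance $1$ from $w^0$. All gradients vanish near $w^0$.

## 4 Learning with forward-looking agents

### 4.1 Welfare at Nash equilibrium

We require each gradient step to be small compared with the noise.

**Assumption 2.** $\displaystyle \eta\le\frac{\sigma^2}{16L^2\log(e/\sigma^2)}$ and $\displaystyle\rho\le \frac{L\eta}{T}$.

With $\xi\sim\mathcal N(0,I)$, define the *soft maximum* of $v$ and an error term by
$$\Phi(v)=\frac{\sigma^2}{2}\log\mathbb E\exp\Big(\frac{2}{\sigma^2}\,v\big(w^0+\sigma\sqrt{\eta T}\,\xi\big)\Big),\qquad \mathcal E=L^2\eta\Big(\log(eT)+\frac{L^2\eta T}{\sigma^2}\Big).\tag{4}$$
If $\sigma$ and $\eta T$ are fixed and $T\to\infty$, then $\Phi$ is unchanged and $\mathcal E\to0$. Below, $C_0$ and $C_1$ are sufficiently large absolute constants.

**Theorem 1 (Equilibrium welfare).** *Suppose Assumptions 1 and 2 hold and the valuations are commonly known. For every $n\ge2$ and all penalty weights, including $\gamma_t\equiv0$, every pure equilibrium satisfies*
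$$\big|\mathbb E\,\bar v(w^T)-\Phi(\bar v)\big|\le C_0\,\mathcal E .$$

*Proof sketch.* Noise makes each agent's continuation payoff differentiable in its report. When the first-order conditions are added, all future transfers cancel. The mean report therefore equals the gradient of the expected *final* welfare. This function may depend irregularly on the history, but Lemma 2 shows that its largest distance from a slowly varying benchmark barely grows in one round. Lemma 3 shows that the soft maximum is such a benchmark. The complete proof is in Appendix B.1. ∎

**Remark (One large proximal step).** By Laplace's method, as $\sigma\to0$ with $\eta T$ fixed,
$$\Phi(\bar v)\to\max_w\Big\{\bar v(w)-\frac{\|w-w^0\|^2}{4\eta T}\Big\}.$$
The myopic agents of [1] take $T$ small proximal steps. Forward-looking agents obtain the value of one large proximal problem, solved globally.

**Proposition 1 (Existence).** *Suppose Assumption 1 holds.*

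1. *An equilibrium, possibly mixed, exists for all parameters and priors.*
2. *Suppose the valuations are commonly known, $\gamma_t\equiv\gamma$, and $n(1+\gamma)\ge16T/\sigma^2$. Then a pure equilibrium exists in which each agent's total transfer has absolute value at most $8T/(\sigma^2n(1+\gamma))$.*

The proof is in Appendix B.2.

### 4.2 Convergence to the global optimum

**Corollary 1 (Global optimality).** *Let $\varepsilon\in(0,1)$, $R\ge1/L$ and $\Gamma=LR/\varepsilon$. Choose*
$$T\ge C_1m\Gamma^4\log^2(4m\Gamma),\qquad \sigma^2=\frac{\varepsilon}{m\log(4\Gamma)},\qquad \eta=\frac{R^2}{\varepsilon T},\qquad\rho\le\frac{L\eta}T .$$
*If the valuations satisfy Assumption 1 and are commonly known, then every pure equilibrium satisfies*
$$\mathbb E\,\bar v(w^T)\ \ge\ \max_{\|w-w^0\|\le R}\bar v(w)-2\varepsilon .$$

The proof is in Appendix B.3. The center needs to know only $m$, $L$ and $R$.

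### 4.3 Why noise, foresight and many rounds are needed

**Proposition 2.** *Consider the valuations (3). In parts 2 and 3, let $\rho T\le1/5$.*

1. *Without noise, rounding or penalty, and with unrestricted plans, there is a Nash equilibrium with welfare $0$ for every $T$ and every $\eta\le n/8$.*
2. *If agents report their true gradients in Algorithm 1, expected welfare is at most $Te^{-m/4}$, for all $\eta$ and $\sigma$.*
3. *Under the hypotheses of Proposition 1(2), for every $\eta$ there is a pure equilibrium with expected welfare at most $(10/\sigma^4)^Te^{-m/4}$.*

The proof is in Appendix B.4. In this example, every pure equilibrium reaches welfare $0.9$ in $O(m\log^2m)$ rounds by Corollary 1, while truthful agents need exponentially many rounds. In the setting of part 3, guaranteeing welfare $1/2$ at every equilibrium takes $\Omega(m/\log m)$ rounds whenever $1/\sigma$ is polynomial in $m$.

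## 5 Mixed equilibria and private valuations

When valuations or random choices are private, the history no longer determines the mean report. The formula survives if the mean report is nearly predictable. A large population ensures this, and so does a large penalty. Write $v^\circ(w)=\mathbb E\,\bar v(w)$ for the prior mean of the welfare function.

**Theorem 2 (All equilibria).** *Suppose Assumptions 1 and 2 hold, with independent priors as in Section 2.*

1. *If $\gamma_t\equiv0$, every equilibrium satisfies*
$$\big|\mathbb E\,\bar v(w^T)-\Phi(v^\circ)\big|\le C_0\,\mathcal E+\frac{C_0T^2\big(\sigma^{-2}+\sqrt m+\sqrt{\log n}\big)}{\sigma^2\sqrt n}.$$
2. *For every $n\ge3$ and $\varepsilon>0$ there are weights $\gamma_t$, depending only on $(n,m,T,\sigma,\varepsilon)$, for which every equilibrium satisfies*
$$\big|\mathbb E\,\bar v(w^T)-\Phi(v^\circ)\big|\le C_0\,\mathcal E+\varepsilon.$$

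*Proof sketch.* The summed first-order condition now holds on average over the posterior given the history. If the mean report fluctuates little, this posterior stays close to the prior on every history without an unusually large step. The comparison argument then applies with a small error. The complete proof is in Appendix C. ∎

**Corollary 2.** *Suppose Assumption 1 holds, and take the parameters of Corollary 1 with the smallest admissible $T$.*

1. *If $\gamma_t\equiv0$ and $n$ exceeds a fixed polynomial in $m$ and $\Gamma$, then for all independent priors, every equilibrium satisfies*
$$\mathbb E\,\bar v(w^T)\ge\mathbb E\max_{\|w-w^0\|\le R}\bar v(w)-4\varepsilon.$$
2. *If $n\ge3$, the valuations are commonly known, and the weights are those of Theorem 2(2), then every equilibrium has expected welfare at least $\max_{\|w-w^0\|\le R}\bar v(w)-3\varepsilon$.*

**Remark (Scope and limitations).**

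- Simulating an equilibrium approximately solves a global optimization problem, so equilibria can be hard to compute.
- Equilibrium reports need not be the true current gradients.
- The proofs require that agents see neither the others' reports nor their own transfers during training.
- The polynomial in Corollary 2(1) is large, and our weights in Theorem 2(2) are doubly exponential in $T$.
- For small $n$ and $\gamma_t\equiv0$, we prove neither that pure equilibria exist nor that mixed equilibria are efficient.
- Participation and data contributions are taken as given.

## 6 Conclusions and future work

With noise added, a budget-balanced quadratic charge makes the mean report follow the gradient of expected final welfare. In the settings of Theorems 1 and 2, this determines equilibrium welfare up to a small error and yields near-global optimality without myopia or concavity. The main open case is that of correlated private valuations, where the agents themselves are uncertain about the welfare function. It would also be useful to know what remains true for computationally bounded agents.

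## Appendix A: Notation and first-order conditions

The letter $C$ and the notation $O(\cdot)$ stand for absolute constants. Put
$$\lambda=\sigma^{-2}\ge1,\qquad b=\sigma\sqrt\eta,\qquad a=\lambda Lb,\qquad u_i=\frac{\sqrt\eta}{\sigma}\,d_i .$$
From now on, "report" means the rescaled report $u_i$. Let $\bar u$ be the mean of all reports and $\bar u_{-i}$ the mean of those other than $i$'s. The update is $w^{t+1}=\lfloor w^t+b(\bar u+\xi^t)\rceil$. The transfers are (2) with $(\sigma^2,u)$ in place of $(\eta,d)$, so
$$\nabla_{u_i}p_i^t=-\frac{\sigma^2}{n}\big(u_i+\gamma_t(u_i-\bar u)\big).\tag{5}$$
Assumption 2 gives
$$a\le\tfrac14,\qquad \lambda e^{-1/(16a^2)}\le1,\qquad \lambda L\rho\le a^2/T,\qquad \rho\le b.\tag{6}$$

For bounded measurable $g:\mathbb R^m\to\mathbb R$, let $\tilde g(u)=\mathbb E\,g(u+\xi)$. Then
$$\nabla\tilde g(u)=\mathbb E[g(u+\xi)\xi],\qquad\nabla^2\tilde g(u)=\mathbb E[g(u+\xi)(\xi\xi^\top-I)].$$
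A standard normal $z$ has $\mathbb E|z|\le1$ and $\mathbb E|z^2-1|\le1$. Testing against unit vectors gives three facts.

- **(F1)** If $g$ takes values in an interval of length $2c$, then $\|\nabla\tilde g\|\le c$ and $\|\nabla^2\tilde g\|_{op}\le c$.
- **(F2)** $\|\nabla\tilde g(u)\|^2\le\mathbb E\,g(u+\xi)^2$.
- **(F3)** If $g$ is $a$-Lipschitz, then $\|\nabla\tilde g\|\le a$ and $\|\nabla^2\tilde g\|_{op}=\|\mathbb E[\nabla g(u+\xi)\xi^\top]\|_{op}\le a$.

Let $\omega_i$ consist of agent $i$'s valuation and realized plan. The $\omega_i$ are independent. Let $Y_i^t=v_i(w^T)+\sum_{k>t}p_i^k$.

**Lemma 1 (Aggregation).** *In any equilibrium, almost surely, at every history $h=h^t$ with $t<T$,*
$$u_i(h)+\gamma_t\,\mathbb E[u_i(h)-\bar u(h)\mid h,\omega_i]=\lambda\,\mathbb E[Y_i^t\xi^t\mid h,\omega_i].\tag{7}$$
*Consequently,*
$$\mathbb E[\bar u(h)\mid h]=\lambda\,\mathbb E[\bar v(w^T)\,\xi^t\mid h].\tag{8}$$

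*Proof.* Fix an $\omega_i$ whose plan is a best response, and change its report at $h$ alone. This changes neither the probability of $h$, which is positive, nor the posterior of $\omega_{-i}$ at $h$.

The next history is determined by $x=\bar u+\xi^t$. Let $V_\omega(x)$ be the expectation of $Y_i^t$ given $\omega$ and that next history. This function does not depend on the changed report, and it is bounded uniformly in $\omega_{-i}$. The original report therefore maximizes the differentiable function
$$\mathbb E[\tilde V_\omega(\bar u)+p_i^t\mid h,\omega_i].$$
The gradient of the first term with respect to $u_i$ is $\frac1n\mathbb E[Y_i^t\xi^t\mid h,\omega_i]$. Together with (5), this gives (7).

Now take expectations of (7) given $h$ and average over $i$. The penalty terms cancel, and budget balance gives $\frac1n\sum_iY_i^t=\bar v(w^T)$. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Theorem 1

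If $f$ is bounded and $a$-Lipschitz with $a\le1/4$, then $\nabla\tilde f$ is a contraction by (F3). Denote its unique fixed point by $u_f$. It satisfies $\|u_f\|\le a$.

**Lemma 2 (Comparison).** *Let $f,g:\mathbb R^m\to[0,\lambda]$ be measurable, with $|g-f|\le r$ everywhere. Let $f$ be $a$-Lipschitz with $0<a\le1/4$. If $\|u-\nabla\tilde g(u)\|\le\delta$, then*
$$|\tilde g(u)-\tilde f(u_f)|\le r+2a\delta+4a\lambda e^{-1/(8a^2)} .$$

*Proof.* We may assume $r\le\lambda$. Fix a sign and let $\psi=r\pm(g-f)$, so that $0\le\psi\le2\lambda$. Let $z$ be the component of $\xi$ along any unit vector. For $\kappa>0$, the inequality $z\le\kappa+(z-\kappa)_+$ gives
$$\mathbb E[\psi(u+\xi)z]\le\kappa\tilde\psi(u)+2\lambda\,\mathbb E(z-\kappa)_+ .$$
This is the truncation behind the usual level-one inequality. Since $\mathbb E(z-\kappa)_+\le e^{-\kappa^2/2}$, taking $\kappa=1/(2a)$ yields
$$\|\nabla\tilde\psi(u)\|\le\frac{\tilde\psi(u)}{2a}+2\lambda e^{-1/(8a^2)}.$$

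By (F3) and the hypothesis on $u$,
$$\|u-u_f\|\le\delta+\|\nabla\tilde\psi(u)\|+a\|u-u_f\|.$$
Hence $\|u-u_f\|\le2\delta+2\|\nabla\tilde\psi(u)\|$, and
$$|\tilde f(u)-\tilde f(u_f)|\le2a\delta+\tilde\psi(u)+4a\lambda e^{-1/(8a^2)}.$$
It follows that
$$\pm\big(\tilde g(u)-\tilde f(u_f)\big)=\tilde\psi(u)-r\pm\big(\tilde f(u)-\tilde f(u_f)\big)\ge-r-2a\delta-4a\lambda e^{-1/(8a^2)}.$$
The two choices of sign prove the lemma. ∎

For the next two lemmas, let $v$ satisfy Assumption 1 and suppose Assumption 2 holds. Define
$$S_k(w)=\tfrac12\log\mathbb E\exp\big(2\lambda v(w+b\sqrt k\,\xi)\big).$$
Each $S_k$ is $\lambda L$-Lipschitz with values in $[0,\lambda]$. Also $S_0=\lambda v$, $S_T(w^0)=\lambda\Phi(v)$, and
$$S_{k+1}(w)=\tfrac12\log\mathbb E\,e^{2S_k(w+b\xi)}.\tag{9}$$

**Lemma 3 (Consistency).** *Fix $w$ and $k\ge0$, and let $f(x)=S_k(w+bx)$. Then*
$$|\tilde f(u_f)-S_{k+1}(w)|\le C\Big(\frac{a^2}{k+1}+a^4\Big).$$

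*Proof.* The function $f$ is $a$-Lipschitz. We use two inequalities for Lipschitz functions $F$ of a standard Gaussian vector. The first is the Poincaré inequality $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$. The second combines Jensen's inequality with the Maurey–Pisier inequality [20]:
$$1\le\mathbb E\,e^{F-\mathbb EF}\le\mathbb E\,e^{\pi^2\|\nabla F\|^2/8}.\tag{10}$$
By (F3), (9) and (10), both $\tilde f(u_f)$ and $S_{k+1}(w)$ equal $\tilde f(0)+O(a^2)$. This settles $k=0$, so let $k\ge1$.

*Step 1: the Hessian of $f$.* Put $f_0(x)=\lambda v(w+bx)$, which is $a$-Lipschitz. Let $X$ have density proportional to $z\mapsto\exp(2f_0(z)-\|z-x\|^2/(2k))$. Differentiation gives
$$\nabla f(x)=\mathbb E\nabla f_0(X),\qquad\nabla^2f(x)=\tfrac1k\operatorname{Cov}(\nabla f_0(X),X).$$
For a unit vector $e$, let $\nu^2=\mathbb E\langle e,X-x\rangle^2$. Integration by parts gives
$$\nu^2=k+2k\,\mathbb E\big[\langle e,X-x\rangle\langle e,\nabla f_0(X)\rangle\big]\le k+2ka\nu,$$
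so $\nu\le\sqrt k+2ka$. Apply Cauchy–Schwarz to each row of the covariance matrix and use $\mathbb E\|\nabla f_0(X)\|^2\le a^2$. This bounds the Frobenius norm:
$$\|\nabla^2f(x)\|_F\le H:=\frac a{\sqrt k}+2a^2 .$$
The same bound holds for $\nabla^2\tilde f$.

*Step 2: the fixed point.* Let $q=\nabla\tilde f(0)$. Then $\|q\|\le a$ and $\|u_f-q\|\le Ha$. Taylor's theorem gives
$$\tilde f(u_f)=\tilde f(0)+\|q\|^2+O(Ha^2).$$

*Step 3: the soft maximum.* Let $G(\xi)=f(\xi+2q)-\langle q,\xi\rangle$. Shifting the Gaussian in (9) by $2q$ gives
$$S_{k+1}(w)=-\|q\|^2+\tfrac12\log\mathbb E\,e^{2G}.$$
Here $\mathbb EG=\tilde f(2q)=\tilde f(0)+2\|q\|^2+O(Ha^2)$.

We have $\|\nabla G\|\le2a$ everywhere and $\|\mathbb E\nabla G\|\le2aH$. The Poincaré inequality, applied to each coordinate of $\nabla G$, gives $\mathbb E\|\nabla G\|^2\le H^2+4a^2H^2$. Since $\|\nabla G\|\le1/2$, inequality (10) yields
$$1\le\mathbb E\,e^{2(G-\mathbb EG)}\le1+CH^2.$$
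Therefore
$$S_{k+1}(w)=\tilde f(0)+\|q\|^2+O(Ha^2+H^2).$$
Comparing with Step 2 proves the lemma, because $a^2\le H$ and $H^2\le2a^2/k+8a^4$. ∎

For a map $u$ from histories to $\mathbb R^m$, let $\mathbb P^u$ be the law of the process $w^{t+1}=\lfloor w^t+b(u(h^t)+\xi^t)\rceil$. Fix $y\in(0,\infty]$ and put $K=1+\sqrt m+y$. Call $h^t$ *regular* if
$$\|(w^{k+1}-w^k)/b-u(h^k)\|\le K\qquad\text{for all }k<t.$$

**Lemma 4.** *Suppose $\|u(h^t)-\lambda\mathbb E^u[v(w^T)\xi^t\mid h^t]\|\le\delta$ at every regular history with $t<T$. Then*
$$|\mathbb E^uv(w^T)-\Phi(v)|\le C\mathcal E+T\sigma^2\delta+2Te^{-y^2/4}.$$

*Proof.* Let $M(h)=\lambda\mathbb E^u[v(w^T)\mid h]$. Let $r_k$ be the supremum of $|M(h^{T-k})-S_k(w^{T-k})|$ over regular histories. Then $r_0=0$.

Fix a regular $h=h^t$ with $t=T-k-1$, and write $u=u(h)$. Define
$$g(x)=M\big(h,\lfloor w^t+bx\rceil\big),\qquad f(x)=S_k(w^t+bx).$$
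Then $M(h)=\tilde g(u)$, and the hypothesis reads $\|u-\nabla\tilde g(u)\|\le\delta$.

Let $g_1$ equal $g$ where the next history is regular, and equal $f$ elsewhere. By (6), $|g_1-f|\le r_k+a^2/T$ everywhere. Since $\rho\le b$, the next history can be irregular only if $\|\xi^t\|>\sqrt m+y$. This event has probability at most $e^{-y^2/2}$. Hence, using (F2) for the second bound,
$$|\tilde g_1(u)-\tilde g(u)|\le\lambda e^{-y^2/2},\qquad\|\nabla\tilde g_1(u)-\nabla\tilde g(u)\|\le\lambda e^{-y^2/4}.$$

Apply Lemma 2 to $f$ and $g_1$, and then apply Lemma 3. By (6), $a\lambda e^{-1/(8a^2)}\le ae^{-1/(16a^2)}\le Ca^4$. We obtain
$$r_{k+1}\le r_k+\frac{a^2}T+C\Big(\frac{a^2}{k+1}+a^4\Big)+\delta+2\lambda e^{-y^2/4}.$$
Sum over $k<T$ and multiply by $\sigma^2$. The claim follows because $\sigma^2(a^2\log(eT)+Ta^4)=\mathcal E$. ∎

*Proof of Theorem 1.* In a pure equilibrium with commonly known valuations, $\bar u(h)$ is determined by $h$. By (8), Lemma 4 applies to $u=\bar u$ and $v=\bar v$, with $\delta=0$ and $y=\infty$. ∎

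### B.2 Proof of Proposition 1

*Step 1: bounds on reports.* Define, backward in $t$,
$$A_t=\frac\lambda2+\sum_{t<k<T}\frac{(1+12\gamma_k)A_k^2}{2n}.\tag{11}$$
If all reports in round $k$ have norm at most $A_k$, then $|p_i^k|\le\sigma^2(1+12\gamma_k)A_k^2/(2n)$. Here we used $n/(n-2)\le3$ for the penalty term. If this holds in every round after $t$, then by (F1) the right side of (7) has norm at most $A_t$.

With $\gamma_t'=\gamma_t(n-1)/n$, equation (7) reads
$$(1+\gamma'_t)\,u_i(h)=\lambda\mathbb E[Y_i^t\xi^t\mid h,\omega_i]+\gamma'_t\,\mathbb E[\bar u_{-i}(h)\mid h,\omega_i].\tag{12}$$
Let $U<\infty$ be the essential supremum of the norms of all round-$t$ reports in an equilibrium. Then $(1+\gamma'_t)U\le A_t+\gamma'_tU$, so $U\le A_t$. Backward induction therefore shows that every equilibrium satisfies
$$\|u_i(h^t)\|\le A_t\quad\text{for all }i\text{ and }h^t,\text{ almost surely}.\tag{13}$$

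*Step 2: part 1.* Restrict the agents to plans that obey (13). There are countably many valuations and histories, so each agent's pure strategies form a compact metrizable space in the product topology. Realized payoffs are uniformly bounded. The probabilities of the terminal histories are continuous in the strategies and sum to one, so expected payoffs are continuous by Scheffé's lemma. Glicksberg's theorem [21] states that a game with compact metric strategy spaces and continuous payoffs has a mixed equilibrium.

It remains to remove the restriction. Fix the others' restricted strategies and take any plan of agent $i$. For $t=T-1,\dots,0$, replace its report at each round-$t$ history by one that maximizes its conditional payoff, keeping its other reports fixed. A maximizer exists, because this payoff is a bounded continuous function plus a strictly concave quadratic. The maximizer satisfies (12), so its norm is at most $A_t$. The resulting plan is restricted and is at least as good as the original. Hence an equilibrium of the restricted game is an equilibrium of the full game.

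*Step 3: part 2.* We construct reports backward in time, keeping every transfer at most $8\lambda/(n(1+\gamma))\le1/(2T)$ in absolute value.

At a history $h$, let $V_i(x)\in[-\frac12,\frac32]$ be agent $i$'s continuation payoff as a function of $x=\bar u+\xi^t$. By budget balance, the average $V$ of these functions is the expected final welfare, so it takes values in $[0,1]$. By (F1) and Brouwer's theorem, there is a point $z$ with
$$z=\lambda\nabla\tilde V(z).\tag{14}$$
For any such $z$, set
$$u_i=\frac{\gamma z+\lambda\nabla\tilde V_i(z)}{1+\gamma}.$$
Then $\bar u=z$, and each agent's first-order condition (7) holds.

By (F1) and (5), the Hessian of agent $i$'s payoff in its own report is at most
$$\Big(\frac1{n^2}-\frac{\sigma^2(1+\gamma)}{2n}\Big)I,$$
which is negative definite. So $u_i$ is a best response at $h$.

Finally, $\|u_i\|\le\lambda$, and both $\|u_i-u_j\|$ and $\|u_i-z\|$ are at most $2\lambda/(1+\gamma)$. Therefore
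$$|p_i^t|\le\frac{\sigma^2}{2n}\cdot\frac{4\lambda^2}{1+\gamma}+\frac{3\gamma\sigma^2}{2n}\cdot\frac{4\lambda^2}{(1+\gamma)^2}\le\frac{8\lambda}{n(1+\gamma)},$$
which continues the induction. No agent gains by deviating at a single history. By backward induction, no agent gains from any other plan. ∎

### B.3 Proof of Corollary 1

Let $\ell=\log(4\Gamma)\ge1$. With the stated parameters,
$$a^2=\frac{m\ell\Gamma^2}{T},\qquad\mathcal E=\frac{\varepsilon\Gamma^2}{T}\big(\log(eT)+m\ell\Gamma^2\big).$$
Since $1/\varepsilon\le\Gamma$, we have $\log(e/\sigma^2)\le C\log(4m\Gamma)$. So for large $C_1$, Assumption 2 holds and $C_0\mathcal E\le\varepsilon$.

Let $v$ satisfy Assumption 1, and let $\|w^*-w^0\|\le R$. Put
$$P=\mathcal N(w^0,\sigma^2\eta T\,I),\qquad Q=\mathcal N(w^*,r^2I),\qquad r=\frac{\varepsilon}{4L\sqrt m}.$$
The ratio of the variances is $\sigma^2\eta T/r^2=e^{2\ell}/\ell$, which lies in $[1,e^{2\ell}]$. Hence
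$$\mathrm{KL}(Q\|P)\le \frac{R^2}{2\sigma^2\eta T}+m\ell.$$
The variational inequality $\log\mathbb E_Pe^F\ge\mathbb E_QF-\mathrm{KL}(Q\|P)$ now gives
$$\Phi(v)\ge v(w^*)-Lr\sqrt m-\frac{R^2}{4\eta T}-\frac{\sigma^2m\ell}2=v(w^*)-\varepsilon.\tag{15}$$
Theorem 1 completes the proof. ∎

### B.4 Proof of Proposition 2

*Part 1.* Use the original reports $d$. Let every agent report $-nw^t/((n-1)\eta)$ in round $t$. The model then stays at $0$, and all utilities are $0$.

Suppose one agent instead reports $d^0,\dots,d^{T-1}$. Then $w^{t+1}=\eta d^t/n$, and each other agent reports $-d^t/(n-1)$ in round $t+1$. The rebate this produces is at most the charge that the deviator paid for $d^t$. Its utility is therefore at most
$$v_i(w^T)-\frac{n\|w^T\|^2}{2\eta}.$$
If $v_i(w^T)>0$, then $\|w^T\|>1/2$ and the subtracted term exceeds $1$. So no deviation is profitable.

*Part 2.* Call the process with all reports zero the *free walk*. At each time it lies within $\rho T/2\le1/10$ of a centered isotropic Gaussian vector. If the walk lies in the closed ball of radius $1/2$ around $e_1$, that vector is within $3/5$ of $e_1$. Its angle with $e_1$ then has cosine at least $4/5$.

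A uniformly random direction has cosine at least $c\ge0$ with $e_1$ with probability at most $e^{-mc^2/2}$. So at each time the free walk is in the ball with probability at most $e^{-m/4}$. Truthful reports vanish until the ball is entered, and a union bound over the rounds proves the claim.

*Part 3.* We select among the solutions of (14). Let $\mu=\tilde V(0)$. For $\|z\|\le1$,
$$\nabla\tilde V(z)=\mathbb E\big[V(\xi)(\xi-z)e^{\langle z,\xi\rangle-\|z\|^2/2}\big].$$
Since $V^2\le V$, Cauchy–Schwarz in each direction gives $\|\nabla\tilde V(z)\|\le\sqrt{2e\mu}\le3\sqrt\mu$.

If $3\lambda\sqrt\mu\le1$, Brouwer's theorem on the unit ball gives a solution of (14) with $\|z\|\le3\lambda\sqrt\mu$. For this solution, $\tilde V(z)\le(1+9\lambda)\mu$. Otherwise, every solution has $\tilde V(z)\le1<9\lambda^2\mu$.

In both cases we can choose $z$ with $\tilde V(z)\le10\lambda^2\tilde V(0)$. By backward induction, the welfare of the resulting equilibrium is at most $(10\lambda^2)^T$ times that of the free walk. The latter is at most $e^{-m/4}$. ∎

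## Appendix C: Proofs for Section 5

Fix an equilibrium, and discard for each agent the null set of $\omega_i$ on which (7) or (13) fails. The *spread* at a history $h$ is the largest, over agents $i$, of the diameter of the set of values that $u_i(h)$ takes as $\omega_i$ varies.

**Lemma 5.** *Suppose Assumptions 1 and 2 hold, and an equilibrium has spread at most $D\le2\lambda$ at every history. Then for every finite $y>0$,*
$$|\mathbb E\,\bar v(w^T)-\Phi(v^\circ)|\le C\mathcal E+\frac{CT^2D(D+\sqrt m+y)}{\sqrt n}+2Te^{-y^2/4}.$$

*Proof.* Let $u^\circ(h)$ be the *prior* mean of $\bar u(h)$, and let $\Delta(h)=\bar u(h)-u^\circ(h)$. For each fixed $h$, we have $\|\Delta(h)\|\le D$. Independence gives $\mathbb E\|\Delta(h)\|^2\le D^2/n$ under the prior.

Write $\mathbb P^\circ=\mathbb P^{u^\circ}$, and write $\mathbb P_\omega$ for the law of the process given $\omega$. Put
$$\zeta=\frac{T(K+1+D)D}{\sqrt n},\qquad K=1+\sqrt m+y .$$
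If $\zeta>1$ the claim is trivial, because welfare and $\Phi$ lie in $[0,1]$. So assume $\zeta\le1$, and fix a history $h=h^t$ that is regular for $u^\circ$.

*Step 1: the posterior is close to the prior.* The posterior of $\omega$ given $h$ has density proportional to $\Lambda=\mathbb P_\omega(h)/\mathbb P^\circ(h)$ with respect to the prior.

Any value $x=\bar u+\xi^k$ that produces the $k$-th step of $h$ satisfies $\|x-u^\circ(h^k)\|\le K+1$. Comparing the two Gaussian densities at such $x$ gives
$$|\log\Lambda|\le Z:=(K+1+D)\sum_{k<t}\|\Delta(h^k)\| .$$
Under the prior, $\mathbb EZ\le\zeta$, and changing one $\omega_i$ changes $Z$ by at most $\zeta/\sqrt n$. The bounded-differences inequality gives $\mathbb Ee^Z\le e^{\zeta+\zeta^2/8}$. Hence
$$\mathbb E\Big|\frac{\Lambda}{\mathbb E\Lambda}-1\Big|\le2\,\mathbb E|\Lambda-1|\le2(\mathbb Ee^Z-1)\le C\zeta .$$

*Step 2: the future is close to $\mathbb P^\circ$.* Fix $\omega$, and with it $\bar v$. Let $g_\omega(x)$ and $g^\circ(x)$ be the expectations of $\bar v(w^T)$ under $\mathbb P_\omega$ and $\mathbb P^\circ$, given the next history determined by $x$. Define
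$$J_\omega=\mathbb E_\omega[\bar v(w^T)\xi^t\mid h]=\nabla\tilde g_\omega(\bar u(h)),\qquad J^\circ_\omega=\mathbb E^\circ[\bar v(w^T)\xi^t\mid h]=\nabla\tilde g^\circ(u^\circ(h)).$$

In round $k$, the relative entropy of the transition of $\mathbb P^\circ$ with respect to that of $\mathbb P_\omega$ is at most $\|\Delta(h^k)\|^2/2$. Pinsker's inequality and the chain rule therefore give
$$\mathbb E_\xi\big[(g_\omega-g^\circ)(u^\circ(h)+\xi)^2\big]\le\frac14\sum_{t<k<T}\mathbb E^\circ\big[\|\Delta(h^k)\|^2\mid h\big].$$
By (F1) and (F2), $\|J_\omega-J_\omega^\circ\|$ is at most $\|\Delta(h)\|$ plus the square root of the right side. Since $\mathbb P^\circ$ does not depend on $\omega$, averaging over the prior gives
$$\mathbb E\|J_\omega-J^\circ_\omega\|\le2D\sqrt{T/n}\le2\zeta.$$
The same entropy bound, applied from the initial history, gives
$$|\mathbb E\,\bar v(w^T)-\mathbb E^\circ v^\circ(w^T)|\le\zeta.\tag{16}$$

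*Step 3: conclusion.* Identity (8) says that $u^\circ(h)$ is the posterior mean of $\lambda J_\omega-\Delta(h)$. This vector has norm at most $3\lambda$. By Step 1, replacing the posterior by the prior changes its mean by at most $C\lambda\zeta$.

Under the prior, $\Delta(h)$ has mean zero and $J^\circ_\omega$ has mean $\mathbb E^\circ[v^\circ(w^T)\xi^t\mid h]$. Step 2 now gives
$$\big\|u^\circ(h)-\lambda\mathbb E^\circ[v^\circ(w^T)\xi^t\mid h]\big\|\le C\lambda\zeta .$$
Apply Lemma 4 to $u^\circ$ and $v^\circ$ with $\delta=C\lambda\zeta$, and add (16). ∎

### C.1 Proof of Theorem 2

*Part 1.* If $n<\lambda T$, the stated bound exceeds $1$ and there is nothing to prove. Otherwise, backward induction in (11) gives
$$A_t\le\frac\lambda2+\frac{T\lambda^2}{2n}\le\lambda.$$
By (13), the spread is at most $2\lambda$. Apply Lemma 5 with $D=2\lambda$ and $y=2\sqrt{\log n}$.

*Part 2.* Choose $y$, and then $0<D\le(2T)^{-1/2}$, so that the last two terms in Lemma 5 sum to at most $\varepsilon$. Since $A_t$ depends only on the weights of later rounds, we may define $\gamma_t=8A_t/D$ backward in $t$.

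We show by forward induction that the spread is at most $D$ at every history. Fix $h=h^t$, and suppose the claim holds in all earlier rounds.

For $k<t$, let $B_k$ be the cube of values $x$ that produce the $k$-th step of $h$. Its diameter is $\rho/b\le1$. The function $u\mapsto\log\mathbb P(u+\xi\in B_k)$ has Hessian
$$\operatorname{Cov}(\xi\mid u+\xi\in B_k)-I,$$
whose operator norm is at most $1$.

Changing $\omega_i$ moves $\bar u(h^k)$ by at most $D$, and so does changing $\omega_{-i}$. These two changes are additive. Hence, for any two values $\omega_i$ and $\omega_i'$, the quantity
$$\log\mathbb P_{(\omega_i,\omega_{-i})}(h)-\log\mathbb P_{(\omega_i',\omega_{-i})}(h)$$
varies by at most $TD^2\le\frac12$ as $\omega_{-i}$ varies. The ratio of the two posterior densities of $\omega_{-i}$ is therefore at least $e^{-1/2}$ everywhere. Their total variation distance is at most $\frac12$.

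Let $D_h$ be the spread at $h$, which is finite by (13). The two conditional means of $\bar u_{-i}(h)$ differ by at most $D_h/2$. Subtracting the two instances of (12) and taking suprema gives
$$(1+\gamma_t')D_h\le2A_t+\gamma'_tD_h/2.$$
Thus $D_h\le4A_t/\gamma_t'\le8A_t/\gamma_t=D$. This completes the induction, and Lemma 5 applies. ∎

### C.2 Proof of Corollary 2

Part 2 follows from Theorem 2(2), the bound $C_0\mathcal E\le\varepsilon$, and (15).

For part 1, the quantities $T$, $\sigma^{-2}$ and $1/\varepsilon$ are polynomially bounded in $m$ and $\Gamma$. So the last term in Theorem 2(1) is at most $\varepsilon$ once $n$ exceeds a fixed polynomial in $m$ and $\Gamma$. Together with (15), this gives
$$\mathbb E\,\bar v(w^T)\ge\max_{\|w-w^0\|\le R}v^\circ(w)-3\varepsilon .$$

Take an $\varepsilon/(4L)$-net of the ball with at most $(1+8\Gamma)^m$ points. At each point, $\bar v$ is an average of $n$ independent variables in $[0,1]$. Hoeffding's lemma and the Lipschitz property give
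$$\mathbb E\max_{\|w-w^0\|\le R}\big(\bar v(w)-v^\circ(w)\big)\le\frac\varepsilon2+\sqrt{\frac{m\log(1+8\Gamma)}{2n}} .$$
The right side is at most $\varepsilon$ for $n\ge2m\log(1+8\Gamma)/\varepsilon^2$. Combining the two displays proves part 1. ∎
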